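\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\pp}{\mathfrak{p}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

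\begin{frontmatter}
\title{Reduced basis neural operators:
An elementary proof of the error bound for residual training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural operator trained on a variationally correct residual has a loss that
is comparable to its squared error. For reduced basis neural operators, Qiu,
Dahmen, and Chen bound this error by a sum of discretization, truncation,
network approximation, sampling, and optimization terms. Their proof relies on
a contraction principle, covering number estimates, and Dudley's entropy
integral. This work gives a proof that needs none of the three. Using
stability at the training samples removes the differential operator from the
uniform convergence problem. What remains is a squared Euclidean distance,
which we write as an average of half-space indicators and control by counting.
The only probabilistic and combinatorial results quoted are McDiarmid's
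inequality and Sauer's lemma. The statistical constants are explicit and
independent of the reduced dimension. The printed statement needs corrections
to the placement of the stability constant and to the truncation term; we
make them and show by examples that they are needed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many-query problems for parametric partial differential equations (PDEs) call
for inexpensive surrogates of the parameter-to-solution map. Training a
surrogate on the PDE residual saves most of the cost of generating solution
data. This is justified when the loss is \emph{variationally correct}
\cite{BDO}, that is, uniformly comparable to the squared error in a norm in
which the problem is well posed. First-order system least squares (FOSLS)
\cite{CLMM,BG} supplies such losses for stationary diffusion and linear
elasticity.

Qiu, Dahmen, and Chen \cite{QDC} combine these losses with a \emph{reduced
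basis neural operator} (RBNO), in which a network outputs $r$ coefficients in
a basis obtained by proper orthogonal decomposition (POD). Their main result
\cite[Theorem~3]{QDC} bounds, with high probability, the mean squared error of
an approximate empirical minimizer. The framework has since been carried to
nonlinear equations \cite{QDC2,CDG}, but we know of no other proof of this
theorem.

The proof in \cite{QDC} establishes uniform convergence of the residual loss
and then converts loss into error. After concentration and symmetrization, it
uses a Lipschitz estimate for the loss, a contraction principle, a bound on
covering numbers by the pseudo-dimension, and Dudley's integral. The last three
are invoked in their scalar form, although the hypotheses take values in
$\R^r$. A vector contraction inequality is available \cite{Maurer}, but
estimating its right-hand side coordinate by coordinate costs a factor that
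grows with $r$. In this work we convert loss into error \emph{first}. The
quantity that must converge uniformly is then simple enough to be treated by
an exact formula.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textit{A statistical estimate without contraction, covering, or
chaining.} The four steps listed above are replaced by the identity
\eqref{eq:identity}, a union bound, and the Cauchy--Schwarz inequality
(Lemma~\ref{lem:key}). The argument applies directly to vector outputs.
\item \textit{An exact splitting of the approximation error.} The Galerkin
orthogonality behind \cite[Lemma~1, Theorem~2, Corollary~1]{QDC} is used in a
single Pythagorean identity, \eqref{eq:pyth}.
\item \textit{A precise statement.} Theorem~\ref{thm:main} covers the models,
hypothesis classes, and rates of \cite[Theorem~3]{QDC}. That theorem is not
correct to the letter: the optimization error must carry the stability
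constant, and snapshot eigenvalues control the truncation error only up to a
sampling term. It also leaves the pseudo-dimension of a vector-valued class
undefined. Remarks~\ref{rem:pdim} and~\ref{rem:compare} account for these
points.
\end{enumerate}

Several ingredients are borrowed. Integrating over level sets to reduce a real
function class to Sauer's lemma is an idea of Vapnik \cite{Vapnik}. The closest
precedents for Lemma~\ref{lem:key} are the scalar estimates of Baraud
\cite{Baraud} and the normalized deviations of level sets in
\cite{Vapnik,CGM}. Measuring a Euclidean norm by random linear forms is
classical; see \cite{Maurer} for a use in learning theory and \cite{SZP} for
one in model reduction. The equivalence of empirical loss and empirical error
is noted in \cite[Section~2]{QDC}, though it is not used in the proof of the
theorem there. Our contribution is the combination of these ideas. No result
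of \cite{QDC} is assumed.

Section~\ref{sec:fosls} fixes the loss, and Section~\ref{sec:approx} treats
the finite element and reduced spaces. The theorem is stated and proved in
Section~\ref{sec:rbno}. Section~\ref{sec:examples} contains the examples that
explain its formulation, and Section~\ref{sec:concl} concludes. The classical
stability estimate is proved in \ref{app:stab}.

\section{The first-order system least-squares loss}\label{sec:fosls}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain whose boundary is split
into a Dirichlet part $\Gamma_D$ of positive measure and a Neumann part
$\Gamma_N$. Let $\U$ consist of the $H^1$ functions vanishing on $\Gamma_D$,
scalar for diffusion and vector-valued for elasticity. Let $\Sigma$ consist of
the corresponding vector or matrix fields $\tau\in H(\Div)$ with zero normal
trace on $\Gamma_N$, which means that
\begin{equation}\label{eq:green}
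(\tau,\nabla v)_\Omega=-(\Div\tau,v)_\Omega,\qquad v\in\U .
\end{equation}
The state space $\HH=\Sigma\times\U$ carries the $H(\Div)\times H^1$ norm, or
any fixed equivalent Hilbert norm.

The parameter $\pp$ ranges over a set $\PP$ with probability measure $\mu$.
We treat both models at once by setting
\[
\begin{array}{llll}
\text{diffusion:} & Dv=\nabla v, & A_\pp=\pp, & G_\pp=I,\\[2pt]
\text{elasticity:} & Dv=\tfrac12(\nabla v+\nabla v^\top), & A_\pp=\cC_\pp,
 & G_\pp=\cC_\pp^{-1/2},
\end{array}
\]
where $\cC_\pp$ is the isotropic stiffness tensor. We assume uniform
ellipticity: $A_\pp\zeta\cdot\zeta\ge\alpha|\zeta|^2$ and
$|A_\pp\zeta|\le\beta|\zeta|$ almost everywhere in $\Omega$, for all $\zeta$
and $\pp$, with fixed $0<\alpha\le\beta$. Let $w\in H^1$ and $z\in L_2$ be
lifts of the Dirichlet and Neumann data, and let the source be
$f_2+\Div f_1$ with $f_1,f_2\in L_2$. With $F_\pp=A_\pp Dw-z+f_1$, the loss of
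\cite{QDC} is
\begin{equation}\label{eq:loss}
\cL(t;\pp)=\|\cB_\pp t-S_\pp\|_{L_2}^2,\qquad
\cB_\pp[\tau,v]=[\,G_\pp(\tau-A_\pp Dv),\,-\Div\tau\,],\qquad
S_\pp=[\,G_\pp F_\pp,\,f_2\,].
\end{equation}
Clearly $S_{\max}:=\sup_\pp\|S_\pp\|_{L_2}$ is finite.

\begin{lemma}\label{lem:stab}
There are constants $0<c\le\gamma<\infty$, independent of $\pp$, such that
\begin{equation}\label{eq:stab}
c\|t\|_\HH^2\le\|t\|_\pp^2:=\|\cB_\pp t\|_{L_2}^2\le\gamma\|t\|_\HH^2,
\qquad t\in\HH .
\end{equation}
The equation $\cB_\pp s=S_\pp$ has a unique solution $s(\pp)\in\HH$.
\end{lemma}

The proof is in \ref{app:stab}. It follows that
\begin{equation}\label{eq:Y}
\cL(t;\pp)=\|s(\pp)-t\|_\pp^2\ge c\|s(\pp)-t\|_\HH^2,
\qquad \|s(\pp)\|_\HH\le Y:=S_{\max}/\sqrt c .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $\dist$ is the distance in $\HH$,
and $\EE_\mu$ is the expectation over $\pp\sim\mu$. As is customary, all maps
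and suprema that occur are assumed measurable.

\section{Finite element and reduced basis approximations}\label{sec:approx}

\subsection{Conforming finite element spaces}

Let $\Omega$ be polyhedral, with shape-regular simplicial meshes of size
$h\le1$ that resolve the boundary partition. Let $\HH_h\subset\HH$ be built
from Raviart--Thomas elements $\mathrm{RT}_k$, $k\ge0$, and continuous Lagrange
elements $\mathrm{CG}_m$, $m\ge1$, taken row by row for elasticity. We quote
the standard approximation property of these spaces \cite{EGSV,SZ}: for
$0\le\eta\le\min\{k+1,m\}$,
\begin{equation}\label{eq:fe}
\dist(t,\HH_h)^2\le C_{\mathrm{FE}}\,h^{2\eta}\|t\|_{\HH^\eta}^2,\qquad
\|[\tau,v]\|_{\HH^\eta}^2:=\|\tau\|_{H^\eta}^2+\|\Div\tau\|_{H^\eta}^2
+\|v\|_{H^{1+\eta}}^2,
\end{equation}
for all $t\in\HH$ for which this norm is finite, with $C_{\mathrm{FE}}$
independent of $h$ and $t$.

\subsection{Reduced spaces}

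Let $\HH_r\subset\HH_h$ have dimension $r$, and let $s_h(\pp)$ and $s_r(\pp)$
minimize $\cL(\cdot\,;\pp)$ over $\HH_h$ and $\HH_r$. By \eqref{eq:Y}, they are
the orthogonal projections of $s(\pp)$ onto these nested spaces for the norm
$\|\cdot\|_\pp$. Hence $\|s_h(\pp)\|_\HH\le Y$, the element $s_r(\pp)$ is also
the projection of $s_h(\pp)$, and for every $t\in\HH_r$,
\begin{equation}\label{eq:pyth}
\begin{aligned}
\cL(t;\pp)
&=\|s(\pp)-s_h(\pp)\|_\pp^2+\|s_h(\pp)-s_r(\pp)\|_\pp^2+\|s_r(\pp)-t\|_\pp^2\\
&\le\gamma\big\{\dist(s(\pp),\HH_h)^2+\dist(s_h(\pp),\HH_r)^2
+\|s_r(\pp)-t\|_\HH^2\big\}.
\end{aligned}
\end{equation}
The mean of the middle term is the \emph{truncation error}
\[
\rho_r:=\EE_\mu\big[\dist(s_h(\pp),\HH_r)^2\big].
\]

For a probability measure $\nu$ on $\PP$, let $\lambda_1\ge\lambda_2\ge\cdots$
be the eigenvalues of the operator
$\cK_\nu=\int s_h(\pp)\otimes s_h(\pp)\,d\nu(\pp)$ on $\HH_h$. The POD space of
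$\nu$ is spanned by $r$ leading eigenvectors. In \cite{QDC}, $\nu$ is the
empirical measure of the snapshot parameters, and the approximation
$\rho_r\approx\sum_{j>r}\lambda_j$ is used as if it were a bound. The following
known estimate makes this step rigorous; compare \cite{SWCK,BHKS}.

\begin{proposition}\label{prop:pod}
Let $\HH_r$ be the POD space of $\nu$. If $\nu=\mu$, then
$\rho_r=\sum_{j>r}\lambda_j$. If $\nu$ is the empirical measure of $N_s$
independent samples from $\mu$ and $\delta'\in(0,1)$, then with probability at
least $1-\delta'$,
\begin{equation}\label{eq:pod}
\rho_r\le\sum_{j>r}\lambda_j
+Y^2\bigg(\sqrt{\frac r{N_s}}+\sqrt{\frac{\log(1/\delta')}{2N_s}}\bigg).
\end{equation}
\end{proposition}

\begin{proof}
For an orthogonal projection $Q$ we have
$\tr((I-Q)\cK_\nu)=\int\|(I-Q)s_h\|_\HH^2\,d\nu$. This gives the first claim.
It also shows that $\rho_r-\sum_{j>r}\lambda_j$ is at most
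\[
T:=\sup_{\operatorname{rank}Q=r}\tr\big((I-Q)(\cK_\mu-\cK_\nu)\big)
\le\tr(\cK_\mu-\cK_\nu)+\sqrt r\,\|\cK_\mu-\cK_\nu\|_{\mathrm{HS}} .
\]
On the right, the trace has mean zero, and by independence the
Hilbert--Schmidt norm has second moment at most $Y^4/N_s$. Thus
$\EE T\le Y^2\sqrt{r/N_s}$. Changing one snapshot changes $T$ by at most
$Y^2/N_s$, so McDiarmid's inequality \eqref{eq:mcd} below yields
\eqref{eq:pod}.
\end{proof}

\section{Error analysis of reduced basis neural operators}\label{sec:rbno}

\subsection{The hypothesis class}

Fix $\HH_r$ and an $\HH$-orthonormal basis $\Phi_r=(\phi_1,\dots,\phi_r)$. An
RBNO is a map
\[
s_r(\pp;\theta)=\Phi_r\,\bt_\theta(\pp),\qquad
\bt_\theta:\PP\to\R^r,\quad\theta\in\Theta .
\]
The training parameters $\pp_1,\dots,\pp_N$ are then drawn independently from
$\mu$, and $\widehat\EE$ denotes the average over them. We write
\[
\ell_\theta(\pp)=\cL(s_r(\pp;\theta);\pp),\qquad
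R(\theta)=\EE_\mu\ell_\theta,\qquad
\widehat R(\theta)=\widehat\EE\,\ell_\theta .
\]
Recall that the \emph{pseudo-dimension} of a class of real functions $f$ on
$\PP$ is the VC dimension of the family of sets $\{(\pp,b):f(\pp)>b\}$. We say
that the hypothesis class has pseudo-dimension at most $P$ if, for each fixed
$\xi\in\R^r$, this holds for the real class
$\{\xi\cdot\bt_\theta:\theta\in\Theta\}$.

\begin{assumption}\label{ass}
There is $B>0$ with $|\bt_\theta(\pp)|\le B$ for all $\theta$ and $\pp$. The
class has pseudo-dimension at most $P$, where $P$ is an integer with
$1\le P\le N$.
\end{assumption}

\begin{remark}\label{rem:pdim}
These are the hypotheses of \cite{QDC}, where the bound is meant for $N>P$ and
only the scalar definition of pseudo-dimension is given. Our reading agrees
with it for $r=1$ and obeys both estimates listed in \cite[Remark~2]{QDC}. A
class contained in a linear space of dimension $n$ has pseudo-dimension at
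most $n$. For a piecewise linear network, $\xi\cdot\bt_\theta$ is the same
network with one linear unit appended. If this has $W$ weights and depth $J$,
the pseudo-dimension is $O(WJ\log W)$ \cite{BHLM}. Treating $\xi$ as an
additional input can only increase the dimension, so our theorem covers that
reading too. A bound on the individual coordinates alone is not sufficient;
see Section~\ref{ssec:coord}.
\end{remark}

We quote two classical facts.

\smallskip
\noindent\emph{McDiarmid's inequality} \cite{McD}. If $F$ is a function of
independent random variables, and changing the $i$th variable changes $F$ by
at most $d_i$, then
\begin{equation}\label{eq:mcd}
\Prob\{F>\EE F+x\}\le\exp\Big(-2x^2\Big/\sum\nolimits_i d_i^2\Big),
\qquad x>0 .
\end{equation}
A special case is Hoeffding's bound for a vector $\epsilon$ of independent
uniform signs:
\begin{equation}\label{eq:hoeff}
\Prob\{\epsilon\cdot\ba>x|\ba|\}\le e^{-x^2/2},\qquad x>0 .
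\end{equation}

\noindent\emph{Sauer's lemma} \cite{Sauer}, \cite[Chapter~3]{MRT}. For
$1\le P\le N$, a family of subsets of $\{1,\dots,N\}$ with VC dimension at most
$P$ has at most $K:=(eN/P)^P$ members. Note that $\log K\ge1$.

\subsection{Squared distances as averages over half-spaces}

Let $\xi$ be uniform on $\{-1,1\}^r$. For all $\bt,\by\in\R^r$,
\begin{equation}\label{eq:identity}
|\bt|^2-2\,\bt\cdot\by
=4\int_0^\infty\EE_\xi\big[(b-\xi\cdot\by)\,\one\{\xi\cdot\bt>b\}\big]\,db .
\end{equation}
Indeed, integration in $b$ turns the right-hand side into
$2\,\EE_\xi[\psi(\xi)\one\{\xi\cdot\bt>0\}]$, where
$\psi(\xi)=(\xi\cdot\bt)^2-2(\xi\cdot\bt)(\xi\cdot\by)$. Since $\psi$ is even
and vanishes when $\xi\cdot\bt=0$, this equals $\EE_\xi\psi$, which is the
left-hand side.

The integrand in \eqref{eq:identity} depends on $\bt$ only through an
indicator, so Sauer's lemma applies to it with no discretization of the class.

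\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold. Fix $\pp_1,\dots,\pp_N\in\PP$ and
$\by_1,\dots,\by_N\in\R^r$ with $|\by_i|\le Y$, and let $\epsilon$ be uniform
on $\{-1,1\}^N$. Then
\[
\EE_\epsilon\sup_{\theta\in\Theta}\sum_{i=1}^N\epsilon_i
\big(|\bt_\theta(\pp_i)|^2-2\,\bt_\theta(\pp_i)\cdot\by_i\big)
\le32\,B(B+Y)\sqrt{N\log K}.
\]
\end{lemma}

\begin{proof}
As $\epsilon$ takes finitely many values, we may assume that $\Theta$ is
finite. Define $\ba_\theta=\ba_\theta(\xi,b)\in\R^N$ and $Z=Z(\epsilon,\xi,b)$
by
\[
(\ba_\theta)_i=(b-\xi\cdot\by_i)\,\one\{\xi\cdot\bt_\theta(\pp_i)>b\},\qquad
Z=\max_\theta\frac{(\epsilon\cdot\ba_\theta)_+}{|\ba_\theta|}
\quad(0/0:=0).
\]
For fixed $(\xi,b)$, the sets $\{i:\xi\cdot\bt_\theta(\pp_i)>b\}$ form a family
of VC dimension at most $P$. Hence there are at most $K$ distinct vectors
$\ba_\theta$. By \eqref{eq:hoeff} and the union bound,
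\begin{equation}\label{eq:Z}
\EE_\epsilon Z^2\le\int_0^\infty\min\{1,Ke^{-x/2}\}\,dx=2\log K+2\le4\log K .
\end{equation}
For fixed $(\theta,b)$, we use $\EE_\xi(\xi\cdot\by_i)^4\le3Y^4$ and
\eqref{eq:hoeff}, now for $\xi$, to get
\[
\EE_\xi|\ba_\theta|^2
\le\sum_{i=1}^N\big(\EE_\xi(b-\xi\cdot\by_i)^4\big)^{1/2}
\Prob_\xi\{\xi\cdot\bt_\theta(\pp_i)>b\}^{1/2}
\le N\omega(b)^2,
\]
where $\omega(b):=(b+3^{1/4}Y)e^{-b^2/(8B^2)}$. By \eqref{eq:identity} and
the Cauchy--Schwarz inequality, the sum in the lemma is
\[
4\int_0^\infty\EE_\xi[\epsilon\cdot\ba_\theta]\,db
\le4\int_0^\infty\EE_\xi\big[Z|\ba_\theta|\big]\,db
\le4\sqrt N\int_0^\infty(\EE_\xi Z^2)^{1/2}\,\omega(b)\,db .
\]
The last expression does not depend on $\theta$. By Jensen's inequality and
\eqref{eq:Z}, its mean over $\epsilon$ is at most
$8\sqrt{N\log K}\int_0^\infty\omega\,db$. Finally,
$\int_0^\infty\omega\,db=4B^2+3^{1/4}\sqrt{2\pi}\,BY\le4B(B+Y)$.
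\end{proof}

\subsection{The error of the trained operator}

Let $M$ and $L$ be any numbers such that
\begin{equation}\label{eq:ML}
\ell_\theta(\pp)\le M\quad\text{for all }\theta,\pp,\qquad
L\ge4c(B+Y)=4\sqrt c\,(\sqrt c\,B+S_{\max}).
\end{equation}
For instance, let $\gamma_+\in[c,\gamma]$ be an upper constant in
\eqref{eq:stab} on $\HH_h$. Then $M=(\sqrt{\gamma_+}B+S_{\max})^2$ and
$L=4\sqrt{\gamma_+}(\sqrt{\gamma_+}B+S_{\max})$ qualify. These are the bound
and the Lipschitz constant of the loss computed in \cite{QDC}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\hat\theta$ satisfy
$\widehat R(\hat\theta)\le\inf_\theta\widehat R(\theta)+\eopt$. For every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\EE_\mu\|s(\pp)-s_r(\pp;\hat\theta)\|_\HH^2
\le\frac1c\bigg\{\inf_{\theta}R(\theta)
+2M\sqrt{\frac{\log(1/\delta)}{2N}}
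+16LB\sqrt{\frac{P\log(eN/P)}{N}}+\eopt\bigg\}.
\end{equation}
If $\EE_\mu\|s(\pp)\|_{\HH^\eta}^2<\infty$ for some
$0\le\eta\le\min\{k+1,m\}$, then
\begin{equation}\label{eq:appr}
\inf_\theta R(\theta)\le C_1\{h^{2\eta}+\rho_r\}
+C_2\inf_\theta\EE_\mu\|s_r(\pp)-s_r(\pp;\theta)\|_\HH^2,
\end{equation}
with $C_1=\gamma\max\{1,C_{\mathrm{FE}}\EE_\mu\|s(\pp)\|_{\HH^\eta}^2\}$ and
$C_2=\gamma$. Here $\rho_r=\sum_{j>r}\lambda_j$ for the POD space of $\mu$,
and $\rho_r$ obeys \eqref{eq:pod} for the POD space of random snapshots.
\end{theorem}

\begin{remark}\label{rem:compare}
The right-hand side printed in \cite[Theorem~3]{QDC} is
\begin{equation}\label{eq:printed}
c^{-1}\inf_\theta R(\theta)+M\sqrt{\frac{\log(1/\delta)}{2N}}
+CL\sqrt{\frac{2P\log(eN/P)}{N}}+\eopt ,
\end{equation}
with $C$ absolute. The additional factors in \eqref{eq:main} also arise in the
argument given there, but are not carried into its conclusion. Stability
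divides the whole risk bound by $c$, the excess risk is bounded by twice a
supremum, and Dudley's integral scales with the range $B$.

Moreover, \cite[Lemma~2]{QDC} only asks $M$ and $L$ to be a bound and a
Lipschitz constant for the loss, and both properties persist when the
constants are enlarged. With $\max\{1,2/c\}M$ and $\max\{1,B/c\}L$ in these
roles, \eqref{eq:main} gives \eqref{eq:printed} with $C=8\sqrt2$, except that
$\eopt$ becomes $c^{-1}\eopt$. Section~\ref{ssec:opt} shows that the
coefficient $1$ is impossible, and that $c$ must refer to squared norms as in
\eqref{eq:stab}.

Estimate \eqref{eq:appr} is the second assertion of \cite[Theorem~3]{QDC},
under the identification of $\rho_r$ with the eigenvalue tail that is made
there. Section~\ref{ssec:tail} shows that for snapshot eigenvalues some
sampling term is unavoidable.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
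Fix $\theta_0\in\Theta$ and put
\[
e_\theta(\pp)=\|s(\pp)-s_r(\pp;\theta)\|_\HH^2,\qquad
\Delta=\sup_\theta\,(\EE_\mu-\widehat\EE)\big[c\,e_\theta-\ell_{\theta_0}\big].
\]
By \eqref{eq:Y} we have $c\,e_\theta\le\ell_\theta$. Using this \emph{at the
training samples} gives
$\widehat\EE[c\,e_{\hat\theta}-\ell_{\theta_0}]
\le\widehat R(\hat\theta)-\widehat R(\theta_0)\le\eopt$, and therefore
\begin{equation}\label{eq:basic}
c\,\EE_\mu e_{\hat\theta}\le R(\theta_0)+\eopt+\Delta .
\end{equation}
Since $|c\,e_\theta-\ell_{\theta_0}|\le M$, changing one sample changes
$\Delta$ by at most $2M/N$. By \eqref{eq:mcd}, with probability at least
$1-\delta$,
\begin{equation}\label{eq:conc}
\Delta\le\EE\Delta+2M\sqrt{\frac{\log(1/\delta)}{2N}} .
\end{equation}

Let $\by(\pp)\in\R^r$ have the entries $(s(\pp),\phi_j)_\HH$, so that
$|\by(\pp)|\le Y$. Then
\[
e_\theta=q_\theta+\|s\|_\HH^2,\qquad
q_\theta:=|\bt_\theta|^2-2\,\bt_\theta\cdot\by .
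\]
The functions $\|s\|_\HH^2$ and $\ell_{\theta_0}$ do not depend on $\theta$, so
their contribution to $\Delta$ has mean zero. Let $\pp_1',\dots,\pp_N'$ be an
independent copy of the sample. Exchanging $\pp_i$ with $\pp_i'$ whenever
$\epsilon_i=-1$ preserves the joint law. Jensen's inequality and
Lemma~\ref{lem:key} thus give
\begin{align*}
\EE\Delta=c\,\EE\sup_\theta(\EE_\mu-\widehat\EE)q_\theta
&\le\frac cN\,\EE\sup_\theta\sum_{i=1}^N
\epsilon_i\big(q_\theta(\pp_i')-q_\theta(\pp_i)\big)\\
&\le\frac{2c}N\,\EE\sup_\theta\sum_{i=1}^N\epsilon_i\,q_\theta(\pp_i)
\le64\,cB(B+Y)\sqrt{\frac{\log K}N}\le16LB\sqrt{\frac{\log K}N}.
\end{align*}
With \eqref{eq:basic} and \eqref{eq:conc}, this proves \eqref{eq:main} with
$R(\theta_0)$ in place of the infimum. Now let $R(\theta_0)$ decrease to the
infimum along a sequence. The events on which the resulting inequalities hold
are nested, so their intersection has probability at least $1-\delta$.

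For \eqref{eq:appr}, take $t=s_r(\pp;\theta)$ in \eqref{eq:pyth}, insert
\eqref{eq:fe}, integrate over $\pp$, and take the infimum over $\theta$. The
assertions on $\rho_r$ are Proposition~\ref{prop:pod}.
\end{proof}

\section{Examples}\label{sec:examples}

The examples justify the formulation of the theorem and play no part in its
proof. The first two use diffusion on $\Omega=(0,1)^2$, where $\Gamma_D$
consists of the two vertical sides, $w=z=f_1=0$, and $f_2=1$. For a constant
coefficient $\pp>0$,
\[
s(\pp)=[\nabla u,\,u/\pp],\qquad u(x)=\tfrac12x_1(1-x_1).
\]
This pair lies in $\mathrm{RT}_1\times\mathrm{CG}_2$, so with these elements
$s_h(\pp)=s(\pp)$ on every mesh. We have $\cL(0;\pp)=1$ and, in the standard
norm, $\|s(\pp)\|_\HH^2\ge1+1/(12\pp^2)$.

\subsection{The stability constant}\label{ssec:opt}

Let $\PP=\{\alpha\}$, let $\HH_1$ be spanned by $s(\alpha)$, and let the class
be $\{0,s(\alpha)\}$. Then $\inf R=0$, and the hypothesis $0$ is admissible
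with $\eopt=1$ for every $N$. Letting $N\to\infty$ shows that the coefficient
of $\eopt$ must be at least $1+1/(12\alpha^2)$. The class $\{0\}$ gives the
same lower bound for the coefficient of $\inf R$. The constant for unsquared
norms in \cite[Lemma~3]{QDC} is of order $\alpha$ here as $\alpha\to0$, so it
must be squared before it is used in \eqref{eq:printed}.

\subsection{The snapshot eigenvalues}\label{ssec:tail}

Let $\PP=\{1,2\}$ and $\mu(\{2\})=1/N_s$ with $N_s\ge2$. With probability
$(1-1/N_s)^{N_s}\ge1/4$, all snapshots equal $s(1)$, and then the eigenvalue
tail for $r=1$ is zero. Let the class consist of the single map
$\pp\mapsto s_r(\pp)$. With the tail in place of $\rho_r$, the right-hand side
of \eqref{eq:appr} would be $C_1h^{2\eta}$, where we may take $\eta=2$. But the
left-hand side is at least $c\dist(s(2),\R s(1))^2/N_s$, which is positive and
independent of $h$.

\subsection{The pseudo-dimension of the coordinates}\label{ssec:coord}

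Take zero data, so that $s=0$, and let $\mu$ be uniform on a set $\PP$ of $2N$
parameters. Index an orthonormal basis of a space $\HH_r$, $r=2^{2N}$, by the
subsets $E\subset\PP$, and consider the hypotheses
$\pp\mapsto\one\{\pp\in E\}\,\phi_E$. Each coordinate class has at most two
members, and hence pseudo-dimension at most one. If $E$ is the complement of
the training set, the empirical loss is zero while the mean squared error is
at least $1/2$. So \eqref{eq:main} and \eqref{eq:printed} both fail for large
$N$ if $P$ only bounds the pseudo-dimension of each coordinate.

\section{Conclusions and limitations}\label{sec:concl}

The RBNO error bound follows from stability at the training samples, one
identity for squared distances, and the theorem of Pythagoras, together with
the results of McDiarmid and Sauer and standard finite element approximation.
The proof of \eqref{eq:main} uses only three facts about the PDE and the loss:
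$c\,e_\theta\le\ell_\theta$, $\ell_\theta\le M$, and $\|s(\pp)\|_\HH\le Y$.
It therefore applies unchanged to nonlinear losses such as those of
\cite{QDC2,CDG}, whenever these inequalities hold on the whole hypothesis
class.

Like \cite[Theorem~3]{QDC}, the estimate concerns the error of the trained
operator, has the slow rate in $N$, and is informative only when $N$ is large
compared with $P$. It does not assert uniform convergence of the residual loss
itself. We have not optimized the numerical constants or the sampling term in
\eqref{eq:pod}.

\begin{thebibliography}{99}

\bibitem{BDO} M.~Bachmayr, W.~Dahmen, M.~Oster, Variationally correct neural
residual regression for parametric PDEs: On the viability of controlled
accuracy, arXiv:2405.20065 (2024).

\bibitem{CLMM} Z.~Cai, R.~Lazarov, T.~A.~Manteuffel, S.~F.~McCormick,
First-order system least squares for second-order partial differential
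equations: Part I, SIAM J. Numer. Anal. 31 (1994) 1785--1799.

\bibitem{BG} P.~B.~Bochev, M.~D.~Gunzburger, Least-Squares Finite Element
Methods, Springer, 2009.

\bibitem{QDC} Y.~Qiu, W.~Dahmen, P.~Chen, Variationally correct operator
learning: Reduced basis neural operator with a posteriori error estimation,
arXiv:2512.21319 (2025). Numbering and comments refer to the preprint.

\bibitem{QDC2} Y.~Qiu, W.~Dahmen, P.~Chen, Variationally correct
physics-informed operator learning for nonlinear partial differential
equations, arXiv:2611.21469 (2026).

\bibitem{CDG} P.~Cort\'es Castillo, W.~Dahmen, J.~Gopalakrishnan,
Variationally correct loss functions for nonlinear parametric problems and
their neural approximations, arXiv:2610.19296 (2026).

\bibitem{Maurer} A.~Maurer, A vector-contraction inequality for Rademacher
complexities, in: Algorithmic Learning Theory, Springer, 2016;
arXiv:1605.00251.

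\bibitem{Vapnik} V.~N.~Vapnik, Statistical Learning Theory, Wiley, 1998.

\bibitem{Baraud} Y.~Baraud, Bounding the expectation of the supremum of an
empirical process over a (weak) VC-major class, Electron. J. Stat. 10 (2016);
arXiv:1411.5571.

\bibitem{CGM} C.~Cortes, S.~Greenberg, M.~Mohri, Relative deviation learning
bounds and generalization with unbounded loss functions, Ann. Math. Artif.
Intell. 85 (2019); arXiv:1310.5796.

\bibitem{SZP} K.~Smetana, O.~Zahm, A.~T.~Patera, Randomized residual-based
error estimators for parametrized equations, SIAM J. Sci. Comput. 41 (2019);
arXiv:1807.10489.

\bibitem{EGSV} A.~Ern, T.~Gudi, I.~Smears, M.~Vohral\'ik, Equivalence of
local- and global-best approximations, a simple stable local commuting
projector, and optimal $hp$ approximation estimates in $H(\mathrm{div})$,
IMA J. Numer. Anal. 42 (2022); arXiv:1908.08158.

\bibitem{SZ} L.~R.~Scott, S.~Zhang, Finite element interpolation of nonsmooth
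functions satisfying boundary conditions, Math. Comp. 54 (1990) 483--493.

\bibitem{SWCK} J.~Shawe-Taylor, C.~K.~I.~Williams, N.~Cristianini, J.~Kandola,
On the eigenspectrum of the Gram matrix and the generalization error of
kernel-PCA, IEEE Trans. Inform. Theory 51 (2005) 2510--2522.

\bibitem{BHKS} K.~Bhattacharya, B.~Hosseini, N.~B.~Kovachki, A.~M.~Stuart,
Model reduction and neural networks for parametric PDEs, SMAI J. Comput. Math.
7 (2021); arXiv:2005.03180.

\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian, Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks,
J. Mach. Learn. Res. 20 (63) (2019) 1--17.

\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in: Surveys
in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\bibitem{Sauer} N.~Sauer, On the density of families of sets, J. Combin.
Theory Ser. A 13 (1972) 145--147.

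\bibitem{MRT} M.~Mohri, A.~Rostamizadeh, A.~Talwalkar, Foundations of Machine
Learning, 2nd ed., MIT Press, 2018.

\end{thebibliography}

\appendix

\section{Stability of the first-order systems}\label{app:stab}

We give the usual energy argument \cite{CLMM,BG,QDC}, for both models at once.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Unmarked norms are $L_2$ norms. The maps $A_\pp$, $G_\pp$, and $G_\pp^{-1}$
are uniformly bounded. This gives the upper bound in \eqref{eq:stab}. It also
reduces the lower bound to estimating $\|[\tau,v]\|_\HH$ by a fixed multiple of
$\|\chi\|+\|\Div\tau\|$, where $\chi=\tau-A_\pp Dv$.

The Poincar\'e inequality, or Korn's inequality for elasticity, provides
$\kappa=\kappa(\Omega,\Gamma_D)$ with $\|v\|_{H^1}\le\kappa\|Dv\|$ on $\U$. In
both models $(A_\pp Du,Dv)_\Omega=(A_\pp Du,\nabla v)_\Omega$, since for
elasticity the matrix $A_\pp Du$ is symmetric. By \eqref{eq:green},
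\[
\alpha\kappa^{-2}\|v\|_{H^1}^2\le(A_\pp Dv,\nabla v)_\Omega
=-(\Div\tau,v)_\Omega-(\chi,\nabla v)_\Omega
\le\big(\|\Div\tau\|+\|\chi\|\big)\|v\|_{H^1}.
\]
This bounds $\|v\|_{H^1}$, and $\|\tau\|\le\|\chi\|+\beta\|v\|_{H^1}$ completes
the lower bound. Uniqueness follows.

For existence, the Lax--Milgram lemma gives $u\in\U$ with
$(A_\pp Du+F_\pp,\nabla v)_\Omega=(f_2,v)_\Omega$ for all $v\in\U$. Set
$\sigma=A_\pp Du+F_\pp$. Compactly supported test functions show that
$-\Div\sigma=f_2$, and the same equation then gives \eqref{eq:green} for
$\sigma$. Thus $[\sigma,u]\in\HH$ and $\cB_\pp[\sigma,u]=S_\pp$.
\end{proof}

\end{document}
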